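# On the cost of models in derivative-free trust region algorithms for constrained and composite minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a function $h(x,f(x))$, $x\in\mathbb R^n$, that is bounded below. Here $h$ is a known convex function that is Lipschitz in its second argument, $f$ has a Lipschitz Jacobian with a known constant, and only exact values of $f$ are available. Minimax problems and penalty functions for inequality constraints have this form, and their published evaluation bounds are of order $n\varepsilon^{-2}$ or worse. We give a deterministic trust region algorithm whose models are accurate only in the directions that can affect the next step. If the nearly critical points lie locally on manifolds of bounded curvature and dimension at most $d$, then it finds an $\varepsilon$-critical point from $O(n+(d+1)\varepsilon^{-2}+n\varepsilon^{-1}\log^2n)$ function values, without knowing $d$ or the manifolds. A second theorem needs no condition on active sets. For penalty and minimax problems, if the supplied Lipschitz constant is at least twice the true one, the cost is within a factor $O(N\log^2n)$ of the smallest set of points, chosen with hindsight, that guarantees adequate steps from the same centres. The number $N$ measures how much the centres linger or return, and it is polylogarithmic on uniformly traversed straight paths. We also bound the savings that a fixed convex quadratic model provides in unconstrained minimization.

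**Keywords:** Active manifolds; Derivative free optimization; Evaluation complexity; Minimax problems; Nonlinear constraints; Trust region methods.

## 1. Introduction

We ask how many function values are needed to find a nearly critical point of
$$\Phi(x)=h(x,f(x)),\qquad x\in\mathbb R^n, \tag{1.1}$$
when $h:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is a known convex function, but $f:\mathbb R^n\to\mathbb R^m$ is a black box. One function value is the whole vector $f(x)$, and arithmetic is exact. Examples of $\Phi$ are the penalty function $F+\mu\sum_i\max[c_i,0]$ for the constraints $c_i(x)\le0$, the greatest component of $f$, a norm of $f$, and the largest eigenvalue of a symmetric matrix that depends on $x$.

Let $\|\cdot\|$ be the Euclidean or spectral norm, and let $J$ be the Jacobian of $f$. We assume throughout that some norm $\|\cdot\|_*$ on $\mathbb R^m$ and a known constant $L>0$ satisfy
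$$|h(x,\xi)-h(x,\xi')|\le\|\xi-\xi'\|_*, \tag{1.2}$$
$$\|\{J(x)-J(y)\}s\|_*\le L\,\|x-y\|\,\|s\| \tag{1.3}$$
for all arguments. We also assume that $\Delta=\Phi(x_1)-\inf\Phi$ is finite, where $x_1$ is the starting point. The linearization of $\Phi$ at $x$ is the convex function $M_x(s)=h(x+s,f(x)+J(x)s)$, and it has the accuracy
$$|\Phi(x+s)-M_x(s)|\le\tfrac12L\|s\|^2. \tag{1.4}$$
Given $\varepsilon>0$, we set $\rho=\varepsilon/(4L)$ and $\delta=L\rho^2$. We call $x$ an $\varepsilon$-critical point if
$$\psi(x)=M_x(0)-\min\{M_x(s):\|s\|\le\rho\}\le\varepsilon\rho=4\delta. \tag{1.5}$$
If $m=1$ and $h(x,\xi)=\xi$, this says $\|\nabla f(x)\|\le\varepsilon$. If $\rho\le1$, it implies by convexity that the usual measure, which has the unit ball in place of the trust region, is at most $\varepsilon$.

With derivatives, $O(\varepsilon^{-2})$ steps are sufficient (Cartis, Gould and Toint, 2011). Without derivatives, the standard theory requires models that are accurate throughout the trust region (Conn, Scheinberg and Vicente, 2009), and the bounds acquire a factor of $n$ or more. Composite problems are analysed in this way by Grapiglia, Yuan and Yuan (2016) and by Garmanjani, Júdice and Vicente (2016). The best published bound that we know is $O(n\varepsilon^{-2})$, obtained for $\ell_1$ and minimax problems by Davar and Grapiglia (2024). Hough and Roberts (2022) require accuracy only on a known convex feasible set. The random subspace method of Zhang and Zardini (2026) for nonlinear constraints has cheaper steps, but its bound on the number of steps is larger in proportion.

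Powell (2012) proves the convergence of unconstrained algorithms that repair their models one point at a time. He suggests that this strategy can save much work when a slight repair is enough, and he closes with the hope that it will be useful for nonlinear constraints. Complexity bounds for such algorithms have appeared recently (Chaudhry and Scheinberg, 2025; Chaudhry, Scheinberg and Sun, 2026), but they do not improve on finite differences. Indeed, for general smooth functions in high dimension, the order $n\varepsilon^{-2}$ is unavoidable (Peng, Tang and Jia, 2026; Xia and Yuan, 2026). We show that for the problem (1.1) the savings can be of order $n$, and that one algorithm finds them automatically.

Theorem 1 assumes that the points where $\Phi$ has slope at most $\sigma$ lie locally on manifolds of dimension at most $d$ and curvature of order $L/\sigma$. It states that the number of function values is
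$$O\!\left(n+(d+1)\frac{L\Delta}{\varepsilon^2}+n\log^2(2n)\,\frac{L\Delta}{\sigma\varepsilon}\right), \tag{1.6}$$
and the logarithm can be removed if $\sigma$ is known. The assumption holds for penalty functions with compact level sets if the active constraint gradients are independent at each critical point. Then $d$ is the greatest number of degrees of freedom that the strongly active constraints leave at those points. If those constraints were known in advance, elimination of variables would suggest a saving of this kind. Our algorithm is not told them and never estimates them, and it treats every convex $h$ in the same way.

Theorem 2 makes no assumption about active sets. It applies to penalty and minimax problems when $L$ is at least twice the true Lipschitz constant. It compares the algorithm with every set of sample points that guarantees a fixed fraction of the best linearized reduction at the same centres, up to an error of order $\delta$. The algorithm loses a factor $O(N\log^2(2n))$ at most, where $N$ depends on the path of the centres. Theorem 3 returns to unconstrained minimization. If a known positive semidefinite matrix $G$ is within $L$ of all the Hessians, then the trace of $(I+G/L)^{-1/2}$ takes the place of $n$ in the cost of a step, apart from logarithms and an additive constant.

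The gist of the theory is that a model may be poor at a step that it predicts to be very bad. Old derivative estimates therefore suffice in directions along which $\Phi$ rises steeply. We keep estimates at a few earlier centres, whose allowed distances from the current centre grow geometrically. We refine them along one direction at a time, and only when their error could matter. A determinant argument shows that this rule needs few directions whenever a subspace of low dimension would do, even if that subspace is unknown and moving.

Several ingredients are borrowed. Telescoping over reference points occurs in nested variance reduction (Zhou, Xu and Gu, 2020), and orthogonalized secant corrections are used by Gay and Schnabel (1978). Our determinant argument is related to the analysis of greedy bases by Binev *et al* (2011), and to the potential functions of Dani, Hayes and Kakade (2008). Bachoc, Cesari and Gerchinovitz (2021) compare algorithms with certificates, problem by problem, in global Lipschitz optimization.

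The algorithm is specified in Section 2, its models are studied in Section 3, and the determinant argument is given in Section 4. The bound (1.6) is proved in Section 5, and its assumption is verified for familiar problems in Section 6. Section 7 makes the comparison with the best choice of points. Section 8 treats quadratic models, and discusses the work between function values, which our bounds do not count.

## 2. Specification of the algorithm

The data are $h$, $x_1$, $L$ and $\varepsilon$, and the trust region radius is always $\rho$. The $k$-th iteration begins with a centre $x_k$ and the value $f(x_k)$. It may take some "alternative" steps, which improve the model without moving the centre, and then it calculates one "trust region" step. These names are taken from Powell (2012). All ties are broken by a fixed rule.

We define
$$\ell=\lceil\log_2(40n)\rceil\qquad\text{and}\qquad R_j=2^j\rho/40,\quad j=0,1,\ldots,\ell, \tag{2.1}$$
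so $\ell\ge6$ and $R_\ell\ge n\rho$. There are $\ell+1$ "anchors" $z_0,\ldots,z_\ell$, all placed initially at $x_1$. At the start of the $k$-th iteration, every anchor with $\|x_k-z_j\|>R_j$ is moved to $x_k$. Hence $f$ is known at the anchors, and during the iteration we have
$$\|x_k-z_j\|\le R_j\qquad\text{and}\qquad\|z_j-z_{j+1}\|\le3R_j. \tag{2.2}$$

For $j=0,\ldots,\ell-1$, "level" $j$ holds a set $\mathcal U_j$ of orthonormal vectors. Its span is $W_j$, and $P_j$ is the orthogonal projector onto $W_j$. The set is empty initially, and it is emptied whenever $z_j$ or $z_{j+1}$ is moved. A "period" of level $j$ is a maximal run of iterations during which neither of these two anchors is moved, except at the start of the run.

We employ the differences
$$D(z,u)=\{f(z+\tau u)-f(z)\}/\tau,\qquad\tau=\rho/(60\,\ell\sqrt n). \tag{2.3}$$
Whenever $z_\ell$ is placed, we calculate $D(z_\ell,e_i)$ for all the coordinate vectors $e_i$. The estimate of $J(x_k)$ is the matrix
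$$B=\sum_{i=1}^nD(z_\ell,e_i)\,e_i^T+\sum_{j=0}^{\ell-1}\sum_{u\in\mathcal U_j}\{D(z_j,u)-D(z_{j+1},u)\}\,u^T, \tag{2.4}$$
and the model is the convex function $Q(s)=h(x_k+s,f(x_k)+Bs)$.

The error that we tolerate at $s$ is proportional to
$$T(Q,s)=\{Q(s)-\min Q\}+\{Q(0)-\min Q\}+\delta, \tag{2.5}$$
where the minima are over the ball $\|s\|\le\rho$. The same notation applies to other convex functions on this ball, and $T\ge\delta$ always holds. We also require positive weights $w_j$ whose sum is at most one. They have the "standard" values $w_j=1/\{(j+1)(j+2)\}$ unless otherwise stated. We set $\lambda_j=5L\|z_j-z_{j+1}\|/w_j$, and we test the model by finding
$$g=\max\Big[\,0,\ \max_{0\le j<\ell}\ \max_{\|s\|\le\rho}\{\lambda_j\operatorname{dist}(s,W_j)-T(Q,s)\}\Big]. \tag{2.6}$$
This test needs no new values of $f$.

If $g>0$, we let $j$ and $s$ attain the maximum, and we take an alternative step at level $j$. It adds the vector
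$$u=(I-P_j)s\,/\operatorname{dist}(s,W_j) \tag{2.7}$$
to $\mathcal U_j$, and it includes the new term in the sum (2.4), at the cost of two function values. Then the test is repeated. Each alternative step enlarges one of the subspaces, so $g=0$ is reached after finitely many of them.

When $g=0$, the trust region step $s_k$ is a minimizer of $Q(s)$ subject to $\|s\|\le\rho$, and we write $\omega_k=Q(0)-Q(s_k)$. If $\omega_k\le3\delta$, the algorithm returns $x_k$. Otherwise it sets $x_{k+1}=x_k+s_k$, calculates $f(x_{k+1})$, and begins the next iteration.

## 3. Some properties of the models

We introduce the numbers $A_j=2^j/w_j$. Expressions (2.1) and (2.2) give
$$\lambda_j\le\tfrac38A_jL\rho. \tag{3.1}$$
The next lemma shows that the vector of an alternative step has a useful property with respect to the true linearization, although it is selected by a model that may be poor.

**Lemma 1** Let the test (2.6) be applied on the $k$-th iteration, and write $M=M_{x_k}$. If $g>0$, then the selected $j$ and $s$ satisfy
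$$\delta\le T(M,s)\le A_jL\rho\,\operatorname{dist}(s,W_j). \tag{3.2}$$
If $g=0$, then we have
$$\psi(x_k)\le\tfrac14(5\omega_k+\delta)\qquad\text{and}\qquad M(0)-M(s_k)\ge\tfrac14(3\omega_k-\delta). \tag{3.3}$$

**Proof** Let $\bar B$ be the matrix (2.4) with each $D(z,u)$ replaced by $J(z)u$. Telescoping gives
$$J(z_0)-\bar B=\sum_{j=0}^{\ell-1}\{J(z_j)-J(z_{j+1})\}(I-P_j). \tag{3.4}$$
Let $\|t\|\le\rho$. Each difference (2.3) has an error of at most $\frac12L\tau$, and $\sum_u|u^Tt|\le\sqrt n\,\rho$ for any orthonormal set. Therefore
$$\|(B-\bar B)t\|_*\le(\ell+\tfrac12)\sqrt n\,L\tau\rho\le\delta/40.$$
Further, $\|\{J(x_k)-J(z_0)\}t\|_*\le LR_0\rho=\delta/40$. Thus conditions (1.2) and (1.3), with the definition of $g$, provide
$$|Q(t)-M(t)|\le\tfrac15\sum_jw_j\lambda_j\operatorname{dist}(t,W_j)+\tfrac1{20}\delta\le\tfrac14\{g+T(Q,t)\}. \tag{3.5}$$

We put $\gamma=g+Q(0)-\min Q+\delta$, so $g+T(Q,t)=Q(t)-\min Q+\gamma$. Inequality (3.5) implies $M(t)\ge\min Q-\frac14\gamma$ throughout the trust region, that is
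$$\min M\ge\min Q-\tfrac14\gamma. \tag{3.6}$$
Because $M(0)=Q(0)$ and $\gamma\le g+T(Q,s)$, it follows that
$$T(M,s)\le T(Q,s)+\tfrac14\{g+T(Q,s)\}+\tfrac12\gamma\le\tfrac74\{g+T(Q,s)\}.$$
If $g>0$, the last term in braces equals $\lambda_j\operatorname{dist}(s,W_j)$ for the selected pair, and (3.1) yields (3.2). If $g=0$, then $\gamma=\omega_k+\delta=T(Q,s_k)$. The first part of (3.3) follows from (3.6), and the second from (3.5) with $t=s_k$. QED

Elimination of $\omega_k$ from (3.3) shows that every trust region step satisfies
$$M_{x_k}(0)-M_{x_k}(s_k)\ge\tfrac35\psi(x_k)-\tfrac25\delta. \tag{3.7}$$

**Lemma 2** The values $\Phi(x_k)$ decrease, and the algorithm returns an $\varepsilon$-critical point after $K$ iterations, where $K-1\le11L\Delta/\varepsilon^2$.

**Proof** If $\omega_k\le3\delta$, then (3.3) gives $\psi(x_k)\le4\delta$. Otherwise (3.3) and (1.4) give
$$\Phi(x_k)-\Phi(x_{k+1})\ge\tfrac34(\omega_k-\delta)>\tfrac32\delta=3\varepsilon^2/(32L).$$
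The sum of these reductions is at most $\Delta$. QED

## 4. Upper bounds on the number of alternative steps

Let $\#f$ be the total number of function values, and let $p_j$ be the total number of alternative steps at level $j$. The centre travels more than $R_j$ between consecutive placements of $z_j$, so this anchor is moved at most $(K-1)\rho/R_j$ times. In particular, the coordinate differences at $z_\ell$ cost at most $n+K-1$ values. The centres cost $K$ values, and we obtain
$$\#f\le n+2K+2\sum_{j=0}^{\ell-1}p_j. \tag{4.1}$$

No alternative step is taken at level $j$ during its first period, because $\lambda_j=0$ then. The number of later periods is at most
$$(K-1)\,\rho\,(R_j^{-1}+R_{j+1}^{-1})=60\,(K-1)\,2^{-j}. \tag{4.2}$$
A period contains at most $n$ alternative steps at its level, which gives
$$p_j\le60\,n\,(K-1)\,2^{-j}. \tag{4.3}$$
For later use, we note that the standard weights, with $\ell(\ell+1)\le2^\ell$, provide
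$$A_j\le2^j\ell(\ell+1)\qquad\text{and}\qquad\log(1+A_j^2)\le3\ell, \tag{4.4}$$
the logarithm being the natural one.

To improve on (4.3), let $s^{(1)},s^{(2)},\ldots$ be the vectors that are selected at level $j$ during one period. At each selection, $W_j$ is the span of the previous ones. By (3.2), the new vector is at least $\rho/A_j$ from this span. The following lemma limits the length of such a sequence.

**Lemma 3** Let $A>0$, and let $s^{(1)},\ldots,s^{(p)}$ have length at most $\rho$. Let $a_i$ be the distance from $s^{(i)}$ to the span of its predecessors, and let $\Pi_1,\ldots,\Pi_p$ be orthogonal projectors of rank at most $d$. If
$$a_i\ge\rho/A\qquad\text{and}\qquad\|(I-\Pi_i)s^{(i)}\|\le\tfrac12a_i,\qquad i=1,\ldots,p, \tag{4.5}$$
then
$$p\le13\,d\,\Big\{\log(1+A^2)+A\sum_{i=1}^{p-1}\|\Pi_{i+1}-\Pi_i\|\Big\}. \tag{4.6}$$

**Proof** For orthogonal projectors $P$ and $\Pi$, the latter of rank at most $d$, we define
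$$\Psi(P,\Pi)=\log\det\{I+A^2\,\Pi(I-P)\Pi\}.$$
This is the sum of $\log(1+t^2)$ over the $d$ largest singular values $t$ of $A(I-P)\Pi$. Hence $0\le\Psi\le d\log(1+A^2)$. The derivative of $\log(1+t^2)$ is at most one in modulus, and a perturbation changes each singular value by at most its norm. Therefore
$$|\Psi(P,\Pi)-\Psi(P,\Pi')|\le dA\,\|\Pi-\Pi'\|. \tag{4.7}$$

Let $P^{(i)}$ project onto the span of the first $i$ vectors. In view of these remarks, it is sufficient to prove
$$\Psi(P^{(i)},\Pi_i)\le\Psi(P^{(i-1)},\Pi_i)-\tfrac1{13}. \tag{4.8}$$
We write $s$, $a$, $\Pi$ and $P$ for $s^{(i)}$, $a_i$, $\Pi_i$ and $P^{(i-1)}$, and we set
$$u=(I-P)s/a,\qquad H=I+A^2\Pi(I-P)\Pi,\qquad v=A\Pi u,\qquad b=\Pi s.$$
Since $P^{(i)}=P+uu^T$, the matrix $H$ is replaced by $H-vv^T$, which multiplies its determinant by $1-v^TH^{-1}v$. The identity $u^Ts=a$ and the conditions (4.5) give
$$v^Tb=A\{a-u^T(I-\Pi)s\}\ge\tfrac12Aa,$$
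$$b^THb=\|b\|^2+A^2\|(I-P)b\|^2\le\rho^2+\tfrac94A^2a^2\le\tfrac{13}4A^2a^2.$$
The Cauchy–Schwarz inequality now provides $v^TH^{-1}v\ge(v^Tb)^2/(b^THb)\ge1/13$, and (4.8) follows. QED

## 5. Problems with few degrees of freedom

The slope of $\Phi$ at $y$ is the number
$$\operatorname{sl}(y)=\limsup_{y'\to y}\frac{\max[\Phi(y)-\Phi(y'),0]}{\|y-y'\|}=\sup_{s\ne0}\frac{\max[M_y(0)-M_y(s),0]}{\|s\|}. \tag{5.1}$$
The second form is due to (1.4) and the convexity of $M_y$. It shows that the slope is lower semicontinuous, and that it is the least norm of a subgradient of $M_y$ at zero. A point is critical if its slope is zero.

We say that the problem has **at most $d$ degrees of freedom with margin $\sigma>0$** if the following statement holds for every $x$ with $\Phi(x)\le\Phi(x_1)$. Let $Z(x)$ be the set of points $y$ that satisfy $\|y-x\|\le\sigma/L$ and $\operatorname{sl}(y)\le\sigma$. Then there are orthogonal projectors $\Pi(y)$, $y\in Z(x)$, of rank at most $d$, such that
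$$\|\Pi(y')-\Pi(y)\|\le\frac L\sigma\|y'-y\|,\qquad\|\{I-\Pi(y)\}(y'-y)\|\le\frac L\sigma\|y'-y\|^2 \tag{5.2}$$
for all $y,y'\in Z(x)$. The projectors may depend on $x$, and $Z(x)$ may be empty. In the usual situation, $Z(x)$ lies on a manifold, and $\Pi(y)$ projects onto its tangent space.

**Lemma 4** Let the problem have at most $d$ degrees of freedom with margin $\sigma$, and put $q=\sigma/(4\varepsilon)$. For any admissible weights, every level with $A_j\le q$ satisfies
$$p_j\le13\,d\,(K-1)\,\{60\cdot2^{-j}\log(1+A_j^2)+A_j/(8q)\}. \tag{5.3}$$

**Proof** The condition $A_j\le q$ is the same as $A_jL\rho\le\sigma/16$. We fix a period of level $j$, and we employ the projectors that belong to $Z(z_j)$. They exist because $z_j$ is a centre, so $\Phi(z_j)\le\Phi(x_1)$. Since $A_j\ge2^j$, we have $R_j+2\rho\le3A_j\rho<\sigma/L$. Hence every point of slope at most $\sigma$ that is within $2\rho$ of a centre of the period is in $Z(z_j)$.

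Let $s$ be selected at level $j$ when the centre is $x$, and put $a=\operatorname{dist}(s,W_j)\le\rho$ and $T=T(M_x,s)$. Lemma 1 gives $T\le\sigma a/16$. The definition (2.5) gives
$$T=M_x(s)-M_x(0)+2\psi(x)+\delta\ge\psi(x)+\delta. \tag{5.4}$$
If $\|t\|\le2\rho$, then convexity implies $M_x(t)\ge2M_x(t/2)-M_x(0)\ge M_x(0)-2\psi(x)$. It follows from (1.4) that, on the closed ball $\mathcal B$ with centre $x$ and radius $2\rho$, the function $\Phi$ is bounded below by
$$\underline\Phi=M_x(0)-2\psi(x)-2\delta.$$
By (1.4) and (5.4), both $\Phi(x)$ and $\Phi(x+s)$ are at most $\underline\Phi+\frac52T$.

Let $\hat x$ minimize $\Phi(y)+\sigma\|y-x\|$ on $\mathcal B$, and let $\hat y$ minimize $\Phi(y)+\sigma\|y-x-s\|$ on $\mathcal B$. We use the same $\hat x$ for all the selections at this centre. Comparison with the points $x$ and $x+s$ shows that $\|\hat x-x\|$ and $\|\hat y-x-s\|$ are at most $5T/(2\sigma)\le a/6$. Thus both minimizers are interior points of $\mathcal B$, so their slopes are at most $\sigma$, and they belong to $Z(z_j)$. Also $\|\hat y-\hat x\|\le\frac43\rho$. The second part of (5.2), with $\delta\le T$, now yields
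$$\|\{I-\Pi(\hat x)\}s\|\le\frac a3+\frac{16\,\delta}{9\,\sigma}\le\frac a3+\frac a9<\frac a2. \tag{5.5}$$

Therefore Lemma 3 applies to the period, with $A=A_j$ and with the projectors $\Pi(\hat x)$. If consecutive selections occur on iterations $k<k'$, then the corresponding points $\hat x$ are at most $(k'-k)\rho+\rho/3\le2(k'-k)\rho$ apart. Hence the first part of (5.2) bounds the sums in (4.6), added over all periods, by
$$2(K-1)L\rho/\sigma=(K-1)/(8q).$$
The logarithmic term of (4.6) is needed only for the periods counted in (4.2), which gives (5.3). QED

The use of a distance penalty to reach the points of small slope follows Lewis and Tian (2022).

**Theorem 1** Let the conditions of Section 1 hold, and let the problem have at most $d$ degrees of freedom with margin $\sigma$. For every $\varepsilon>0$, the algorithm with the standard weights returns an $\varepsilon$-critical point, and
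$$\#f\le C\left\{n+(d+1)\frac{L\Delta}{\varepsilon^2}+n\,\ell^2\,\frac{L\Delta}{\sigma\varepsilon}\right\}, \tag{5.6}$$
where $C$ is an absolute constant. There are weights, depending only on $\sigma/\varepsilon$, for which this bound holds without the factor $\ell^2$.

**Proof** We use (5.3) for the levels with $A_j\le q$, and (4.3) for the others. The standard weights give $A_j=2^j(j+1)(j+2)$, so the series $\sum_j2^{-j}\log(1+A_j^2)$ converges. Since $A_{j+1}\ge2A_j$, the numbers $A_j$ that do not exceed $q$ have a sum of at most $2q$. Each remaining level has $2^{-j}<\ell(\ell+1)/q$ by (4.4), so the sum of $2^{-j}$ over those levels is at most $2\ell(\ell+1)/q$. Thus
$$\sum_jp_j=O\big((K-1)\,\{d+n\ell^2\varepsilon/\sigma\}\big), \tag{5.7}$$
and (5.6) follows from (4.1) and Lemma 2.

For the last assertion, we let $i=\lfloor\log_2(q/8)\rfloor$, which may be negative. We halve the standard weights, and then add $\frac18\,2^{(j-i)/2}$ to $w_j$ for each level $j\le i$. The sum of the weights is still at most one, and the series above is still bounded by an absolute constant. The levels $j\le i$ have $A_j\le q\,2^{(j-i)/2}$, so Lemma 4 applies to them, and their numbers $A_j$ have a sum of at most $4q$. For the other levels we use (4.3) and $\sum_{j>i}2^{-j}\le2^{-i}\le16/q$. Hence (5.7) holds without $\ell^2$. QED

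In particular, if $\varepsilon\le\sigma(d+1)/(n\ell^2)$, then, after the first $n+1$ function values, the average cost of an iteration is $O(d+1)$. A new difference approximation to the Jacobian at each centre would cost $n$.

## 6. Inequality constraints and minimax problems

The assumption of Theorem 1 follows from a local property of critical points, which is studied by Hare and Lewis (2004) and by Drusvyatskiy and Lewis (2014). We say that a critical point $\bar x$ has an identifiable manifold of dimension $\bar d$ if there is a map $c$ from a neighbourhood of $\bar x$ to $\mathbb R^{n-\bar d}$ with two properties. Its Jacobian is Lipschitz and has full row rank at $\bar x$, and $c(y)=0$ holds whenever $\|y-\bar x\|$ and $\operatorname{sl}(y)$ are sufficiently small.

**Lemma 5** Let the set $\{x:\Phi(x)\le\Phi(x_1)\}$ be compact, and let each of its critical points have an identifiable manifold of dimension at most $d$. Then the problem has at most $d$ degrees of freedom with some margin $\sigma>0$.

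**Proof** Near a critical point, let $\Pi(y)$ project onto the null space of the Jacobian of $c$ at $y$. On a small open ball, this Jacobian has a uniformly bounded right inverse, and $\Pi$ is Lipschitz. If $y$ and $y'$ are in the ball and $c(y)=c(y')=0$, then Taylor's theorem gives $\|\{I-\Pi(y)\}(y'-y)\|=O(\|y'-y\|^2)$. Hence there are positive numbers $\kappa$ and $\bar\sigma$ such that (5.2) holds, with $\kappa$ in place of $L/\sigma$, at the points of the ball whose slopes are at most $\bar\sigma$. The same is true vacuously near a point that is not critical, by the lower semicontinuity of the slope.

Finitely many of these balls cover the level set. There is an $r>0$ such that every closed ball of radius $r$ with its centre in the level set lies in one of them. We take $\sigma$ to be the least of $Lr$ and the finitely many numbers $\bar\sigma$ and $L/\kappa$. QED

Consider first the penalty function $\Phi=F+\mu\sum_i\max[c_i,0]$. Its slope at $y$ is the least value of $\|\nabla F(y)+\sum_i\theta_i\nabla c_i(y)\|$, where $\theta_i=0$ if $c_i(y)<0$, $\theta_i=\mu$ if $c_i(y)>0$, and $0\le\theta_i\le\mu$ otherwise. Let $\bar x$ be critical, and let the constraints that vanish there have linearly independent gradients. Then the multipliers $\bar\theta_i$ at $\bar x$ are unique.

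If $y\to\bar x$ and $\operatorname{sl}(y)\to0$, the minimizing multipliers tend to $\bar\theta$, because they are bounded and all their limits are multipliers at $\bar x$. Hence $c_i(y)=0$ holds eventually for each $i$ with $0<\bar\theta_i<\mu$. These strongly active constraints define an identifiable manifold, whose dimension is $n$ minus their number. Strict complementarity is not required, and different critical points may have different active sets.

The same argument applies to $\Phi=\max_if_i$, whose slope is the distance from the origin to the convex hull of the active gradients. If these gradients are affinely independent at $\bar x$, and if $p$ of their multipliers are positive, then equality of the corresponding $p$ functions defines an identifiable manifold of dimension $n+1-p$. Here $\|\cdot\|_*$ is the maximum norm, so $L$ is just a common Lipschitz constant of the gradients, and the bound (5.6) has no explicit dependence on $m$.

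The leading term of (5.6) cannot be improved in general. Let $F$ be a function of the first $d$ variables whose gradient is $L$-Lipschitz, let $x''$ contain the other variables, and take $f=F$, $\Phi=F+2\sigma\|x''\|$ and $x_1=0$. The slope is at least $2\sigma$ wherever $x''\ne0$, so this problem has at most $d$ degrees of freedom with margin $\sigma$. Its $\varepsilon$-critical points satisfy $\|\nabla F\|\le\varepsilon$. Peng, Tang and Jia (2026) prove that, over all such $F$ with $F(0)-\inf F\le\Delta$, every deterministic method needs at least $dL\Delta/(500\varepsilon^2)$ values in the worst case to achieve this condition, provided that $1\le L\Delta/\varepsilon^2\le d/\log(ed)$.

## 7. Comparison with the best choice of points

We now drop the assumptions of Sections 5 and 6, and ask whether another choice of sample points could be much cheaper than ours. We let $x_1,\ldots,x_K$ be any distinct centres with $\|x_{k+1}-x_k\|\le\rho$. They may come from our algorithm or from another one. At each centre, we move the anchors and take alternative steps until $g=0$, and then we calculate $s_k$. Lemma 1, inequality (3.7) and Section 4 remain valid, because they use no other property of the centres.

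Two conditions are imposed in this section. The first is that $f$ satisfies (1.3) with $L/2$ in place of $L$. The second is that there is a vector $\hat\xi$ such that
$$\|\hat\xi\|_*\le1\qquad\text{and}\qquad h(x,\xi+t\hat\xi)=h(x,\xi)+t\quad\text{for all }x,\ \xi,\ t. \tag{7.1}$$
For the penalty function, with the norm $|F|+\mu\sum_i|c_i|$, we take the coordinate vector of $F$. For minimax problems we take the vector of ones.

We fix $0<\alpha\le1$ and $\beta\ge1$. A finite set $\mathcal S$ that contains the centres is called **sufficient** if there are steps $t_1,\ldots,t_K$, of length at most $\rho$, with the following property. Whenever $\tilde f$ satisfies (1.3) and agrees with $f$ on $\mathcal S$, its linearizations obey
$$\tilde M_{x_k}(0)-\tilde M_{x_k}(t_k)\ge\alpha\,\tilde\psi(x_k)-\beta\delta,\qquad k=1,\ldots,K. \tag{7.2}$$
Suppose that a deterministic method visits these centres, and guarantees (7.2) for every function that satisfies (1.3). Then its sample points form a sufficient set, because it behaves identically on $f$ and $\tilde f$. By (3.7), our procedure is such a method, with $\alpha=\frac35$ and $\beta=1$. The definition also allows $\mathcal S$ to be chosen with full knowledge of $f$ and of all the centres.

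**Lemma 6** Let $\mathcal S$ be sufficient and let $r>0$. Let $V$ be a subspace that contains $t_k$ and every difference $y-x_k$ with $y\in\mathcal S$ and $\|y-x_k\|<r$. Then
$$T(M_{x_k},s)\ge\frac{\alpha Lr}{16\beta}\operatorname{dist}(s,V),\qquad\|s\|\le\rho. \tag{7.3}$$

**Proof** We may assume $s\notin V$. Let $u$ be the unit vector orthogonal to $V$ with $u^Ts=\operatorname{dist}(s,V)$. We put $\eta=Lr/16$ and
$$\phi(x)=\eta\,u^T(x-x_k)\,\big(\max[\,1-\|x-x_k\|^2/r^2,\,0\,]\big)^2.$$
This function is continuously differentiable, it vanishes on $\mathcal S$, and $\nabla\phi(x_k)=\eta u$. If $v=(x-x_k)/r$ has length less than one, then
$$(r/\eta)\nabla^2\phi(x)=-4(1-\|v\|^2)\{uv^T+vu^T+(u^Tv)I\}+8(u^Tv)\,vv^T.$$
The norm of the right hand side is at most $12\|v\|-4\|v\|^3\le8$, so $\nabla\phi$ has the Lipschitz constant $L/2$.

Therefore $\tilde f=f-\phi\,\hat\xi$ satisfies (1.3) and agrees with $f$ on $\mathcal S$. Writing $M=M_{x_k}$, we deduce from (7.1) that $\tilde M_{x_k}(t)=M(t)-\eta u^Tt$. Since $u^Tt_k=0$, condition (7.2) gives
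$$\psi(x_k)\ge M(0)-M(t_k)\ge\alpha\{M(0)-M(s)+\eta u^Ts\}-\beta\delta.$$
It follows that
$$\alpha\eta\,u^Ts\le\{M(s)-\min M\}+\psi(x_k)+\beta\delta\le\beta\,T(M,s),$$
which is (7.3). QED

Our algorithm discards information when it moves an anchor, whereas a point of $\mathcal S$ remains useful if the centres stay near it or come back to it. We measure this effect as follows. Let $\Lambda=1500\,\ell^2\beta/\alpha$. Let $N$ be the greatest number of indices $k_1<\cdots<k_N$ that have two properties for some $R>0$. The points $x_{k_i}$ lie in one closed ball of radius $\Lambda R$, and, for each $i<N$, some centre $x_k$ with $k_i<k\le k_{i+1}$ is more than $R$ from $x_{k_i}$.

For example, suppose that there are positive numbers $b_1$, $b_2$ and $\nu$ with
$$b_1|k-k'|^\nu\le\|x_k-x_{k'}\|\le b_2|k-k'|^\nu \tag{7.4}$$
for all $k$ and $k'$. Then $k_{i+1}-k_i>(R/b_2)^{1/\nu}$ and $k_N-k_1\le(2\Lambda R/b_1)^{1/\nu}$, so $N\le1+(2\Lambda b_2/b_1)^{1/\nu}$. Thus $N$ is polylogarithmic in $n$ when $b_2/b_1$, $\nu$, $\alpha$ and $\beta$ are fixed. Equal steps along a line have $\nu=1$, and equal steps in mutually orthogonal directions have $\nu=\frac12$.

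**Theorem 2** Let the convex function $h$ satisfy (1.2) and (7.1), and let $f$ satisfy (1.3) with the constant $L/2$. Let the procedure of Section 2, with the standard weights, be applied at distinct centres whose consecutive distances are at most $\rho$. Then every sufficient set $\mathcal S$ for these centres satisfies
$$\#f\le313\,N\ell^2\,|\mathcal S|. \tag{7.5}$$

**Proof** We fix a level $j$ and put $r=32(\beta/\alpha)A_j\rho$. For each period $\pi$ of this level, let $\mathcal S_\pi$ contain the points of $\mathcal S$ that are within $r$ of a centre of the period. Let $V_\pi$ be spanned by the differences between points of $\mathcal S_\pi$, and by the steps $t_k$ of the period. The centres of the period are distinct members of $\mathcal S_\pi$, so $\dim V_\pi\le2|\mathcal S_\pi|$.

Lemma 6 gives $T(M_{x_k},s)\ge2A_jL\rho\operatorname{dist}(s,V_\pi)$ at all these centres. By (3.2), every vector that is selected at level $j$ during the period therefore satisfies
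$$\operatorname{dist}(s,V_\pi)\le\tfrac12\operatorname{dist}(s,W_j).$$
We apply Lemma 3, letting every $\Pi_i$ project onto $V_\pi$. With (4.4), it shows that the period has at most $78\,\ell\,|\mathcal S_\pi|$ alternative steps at level $j$.

Next we count the periods $\pi$ for which a given point $y$ belongs to $\mathcal S_\pi$. Expression (4.4) gives $r\le1280(\beta/\alpha)\ell(\ell+1)R_j$, and $\ell\ge6$ then implies $r+R_j\le\Lambda R_j$. Hence the anchors of such a period satisfy
$$\|z_j-y\|\le\Lambda R_j\qquad\text{and}\qquad\|z_{j+1}-y\|\le\Lambda R_{j+1}.$$
The anchor $z_j$ is placed again only when a centre is more than $R_j$ from it. By the definition of $N$, at most $N$ of its placements are involved, and the same is true of $z_{j+1}$. From one of these periods to the next, neither placement goes back in time and at least one advances. Thus there are fewer than $2N$ such periods.

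It follows that $\sum_\pi|\mathcal S_\pi|\le2N|\mathcal S|$, which gives $p_j\le156\,N\ell\,|\mathcal S|$. Inequality (4.1) becomes
$$\#f\le n+2K+312\,N\ell^2|\mathcal S|.$$
We have $K\le|\mathcal S|$ by definition. Also $n\le|\mathcal S|$, because the limit $r\to\infty$ in Lemma 6 shows that $t_1$ and the $|\mathcal S|-1$ nonzero differences $y-x_1$ span $\mathbb R^n$. Therefore (7.5) is true. QED

The comparison is with deterministic guarantees for every step from the same centres. It makes no claim about other paths, about randomized guarantees, or about methods that try steps of unverified quality.

## 8. Quadratic models and further remarks

The models of Powell (2012) for unconstrained minimization include a quadratic term, which he finds to be very helpful in experiments. Our analysis identifies one way in which such a term can save function values. Let $F$ be twice continuously differentiable and bounded below, and let $G$ be a known positive semidefinite matrix such that
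$$\|\nabla^2F(x)-G\|\le L,\qquad x\in\mathbb R^n. \tag{8.1}$$
We take $f(x)=F(x)-\frac12x^TGx$ and $h(x,\xi)=\xi+\frac12x^TGx$. Then $\Phi=F$, and every $Q$ and $M_x$ is a quadratic with the Hessian $G$.

In this setting, condition (1.5) need not give $\|\nabla F(x)\|\le\varepsilon$. It does give $\|\nabla F\|\le2\varepsilon$ at a point within $\rho$ of $x$. Indeed, $F$ is at least $F(x)-\frac98\varepsilon\rho$ on the trust region, so $F(y)+2\varepsilon\|y-x\|$ has an interior minimizer there.

**Theorem 3** In the setting (8.1), let $\mu_1,\ldots,\mu_n$ be the eigenvalues of $G$, and put $E=\sum_i(1+\mu_i/L)^{-1/2}$. The algorithm with the standard weights returns a point that satisfies (1.5), and
$$\#f\le C\{\,n+(1+\ell^3E)\,L\Delta/\varepsilon^2\,\}, \tag{8.2}$$
where $C$ is an absolute constant.

**Proof** Let $V_j$ be spanned by the eigenvectors with $\mu_i<4A_j^2L$, and let $d_j$ be its dimension. For every centre $x$ and every $\|s\|\le\rho$, we have
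$$\begin{aligned}T(M_x,s)&\ge M_x(s)+M_x(0)-2M_x(s/2)+\delta=\tfrac14s^TGs+\delta\\&\ge A_j^2L\operatorname{dist}(s,V_j)^2+L\rho^2\ge2A_jL\rho\operatorname{dist}(s,V_j).\end{aligned}$$
By (3.2), Lemma 3 applies to each period of level $j$ with the projector onto $V_j$. Hence (4.2) and (4.4) give $p_j=O((K-1)\,\ell\,2^{-j}d_j)$.

If $\mu_i$ is counted in $d_j$, then $(1+\mu_i/L)^{1/2}\le3A_j\le3\cdot2^j\ell(\ell+1)$. The sum of $2^{-j}$ over the levels that count $\mu_i$ is therefore at most $6\ell(\ell+1)(1+\mu_i/L)^{-1/2}$. It follows that $\sum_j2^{-j}d_j\le6\ell(\ell+1)E$. The result is now a consequence of (4.1) and Lemma 2. QED

For instance, if $\mu_i\ge Li^2$ for every $i$, then $E\le1+\log n$, and the average cost of an iteration after the initial calculations is $O(\log^4(2n))$. Effective dimensions are known to help randomized methods (Yue, Yang, Fang and Lin, 2023). The bound (8.2) is deterministic, but it requires $G$ to be given.

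We have counted only values of $f$, and the maximization (2.6) is not a convex problem. It can be replaced by $2n\ell$ convex problems, if $\operatorname{dist}(s,W_j)$ is replaced in that formula by $\sqrt n\,\|(I-P_j)s\|_\infty$. This quantity lies between the distance and $\sqrt n$ times the distance. Therefore (3.3) and (3.5) are unchanged, and (3.2) holds with $\sqrt nA_j$ instead of $A_j$. The proofs of Section 5, with this substitution, give (5.6) with its second term multiplied by $\ell$ and its third term by $\sqrt n$. Thus the coefficient of $\varepsilon^{-2}$ is still only logarithmic in $n$.

Our constants are large, the difference steps (2.3) are short, and no numerical experiments are reported. We have not proved that the last term of (5.6) or the bound (8.2) is optimal in the worst case. Nor do we know whether the factor $N$ of Theorem 2 can be avoided by keeping old anchors.
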